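# Between Coverage Recall and Fill Distance: The Price of an Unknown Convex Region in Constraint Active Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint active search spends $n$ evaluations on covering an unknown region of satisfactory designs. It is judged by coverage recall, which tolerates missing part of the region, and by fill distance, which does not. We ask how much the covering radius must grow, at a given recall, because the region is unknown. We answer this up to absolute constants for convex regions in $\mathbb R^d$. We assume exact evaluations, known inner and outer balls, and a budget at least a fixed polynomial in $d$ and the logarithm of the ratio of their radii. Computation is unrestricted. For recall $1-\delta\ge 1/2$, let $\Lambda=\min\{d,\log(1/\delta)\}/\log n$. Against the best $n$-point design for the known region, the optimal worst-case ratio of radii is $\Theta(1+\sqrt\Lambda)$ for active policies. It is $\Theta(1+\Lambda)$ for policies that receive $n$ uniform satisfactory samples and cannot query. Missing an inverse-polynomial fraction of the region therefore costs only a constant factor in every dimension. Beyond that level, active search takes the square root of the passive price.

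## 1. Introduction

Malkomes et al. (2021) recast multiobjective design as a covering problem. Thresholds on the objectives define a satisfactory region $\mathcal S$, and a search succeeds if the evaluated designs come close to much of $\mathcal S$. They report two measures of closeness. *Coverage recall* is the fraction of $\mathcal S$ within a given radius of the designs. *Fill distance* is the radius needed to reach all of $\mathcal S$. Their constant-factor bound for fill distance is stated for a known region.

The two criteria lie on one scale, since fill distance is the radius at which recall reaches one. This suggests a question: **at what level of recall does it begin to matter that the region is unknown?**

Some structure is needed, because an arbitrary region can have a distant component that no search finds. We take $\mathcal S$ to be convex, as it is when the search space is convex and the objectives are quasi-concave. Even so, the task looks difficult in high dimension. Convex bodies cannot be learned from polynomially many samples, and enclosing ellipsoids can be off by a factor $d$. Moreover, the policy competes with $n$ optimally placed balls and has only one evaluation per ball.

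Under the assumptions of Section 3.1, we make three contributions:

- We determine the price of an unknown region for active search at every recall from $1/2$ to $1$. It is constant up to recall $1-n^{-O(1)}$, and it rises to order $1+\sqrt{d/\log n}$ for fill distance. The policy uses only pass/fail outcomes, while the lower bound allows exact objective values.
- We determine the corresponding price for uniform sampling from $\mathcal S$. Up to constants, it is the square of the active price.
- We prove the geometric fact behind both policies. In any norm, covering most of a log-concave distribution reduces to covering all of one symmetric convex set, with a dimension-free loss in radius.

## 2. Related Work

### 2.1. Active Search and Covering

Constraint active search builds on active search (Garnett et al., 2012). Later variants seek coverage in objective space (Lee et al., 2022; Siam et al., 2026). Jiang & Rostamizadeh (2021) study the labels needed to retrieve all positive points of a pool. We know of no earlier minimax analysis, uniform in the dimension, of the covering radius for an unknown region.

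For a known finite set, constant approximation ratios are classical, both for full covering (Gonzalez, 1985) and with outliers (Charikar et al., 2001). Partial covering as a design criterion in high dimension is developed by Zhigljavsky & Noonan (2020).

### 2.2. Convex Bodies Given by Oracles

The closest result is due to Brieden et al. (2001). They show that $\sqrt{d/\log d}$ is the optimal order of the approximation ratio for the circumradius in oracle polynomial time. In our terms, this concerns one ball and $\delta=0$. Our lower bounds adapt their hidden-spike argument. The main new work is in the upper bounds, where the benchmark radius can be far below the circumradius and depends on $\delta$.

Dilated convex hulls of uniform samples are known to contain the body (Brazitikos et al., 2017; Naszódi, 2019). Learning a convex body from samples in total variation takes $2^{\Omega(\sqrt d)}$ of them (Goyal & Rademacher, 2009).

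### 2.3. Metric Entropy

Our packing lemma combines Ruzsa's triangle inequality and covering argument (see Tao & Vu, 2006) with multiscale comparisons in the style of Artstein et al. (2004). We claim no priority for that lemma. Our random projection is of the kind introduced by Johnson & Lindenstrauss (1984). Its use is related to bounds on sections of convex bodies in terms of covering numbers (Litvak et al., 2006).

## 3. Covering an Unknown Convex Region

### 3.1. Problem Statement

Let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. The region $\mathcal S$ is an unknown convex body with $B\subseteq\mathcal S\subseteq\kappa B$. Thus one satisfactory design with a margin is known, and we have rescaled around it. Let $\mu$ be the uniform distribution on $\mathcal S$. Throughout,

$$\kappa\ge\max\{2,d\},\qquad n\ge(d+\log\kappa)^{C_0},\qquad 0\le\delta\le\tfrac12, \tag{1}$$

where $C_0$ is a large absolute constant. Logarithms are natural, and $c,C$ denote positive absolute constants.

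**Definition 3.1** (Fill distance at recall $1-\delta$). For a finite design $\mathbf X\subset\mathbb R^d$, let

$$\mathrm{FILL}_\delta(\mathbf X,\mathcal S)=\min\{r:\mu(\mathbf X+rB)\ge1-\delta\},\qquad \rho_{n,\delta}(\mathcal S)=\inf_{|\mathbf X|\le n}\mathrm{FILL}_\delta(\mathbf X,\mathcal S).$$

The case $\delta=0$ is the usual fill distance. Policies may be randomized, and they know $d,\kappa,n$ and $\delta$.

- An *active* policy evaluates at most $n$ points in sequence and learns whether each lies in $\mathcal S$. As in Malkomes et al. (2021), its design consists of all evaluated points, satisfactory or not.
- A *passive* policy receives $n$ independent samples from $\mu$ for free. It then outputs any $n$ points.

A policy is *$\alpha$-competitive* if, for every such $\mathcal S$, its design satisfies $\mathrm{FILL}_\delta(\mathbf X,\mathcal S)\le\alpha\rho_{n,\delta}(\mathcal S)$ with probability at least $2/3$. Let $\alpha_{\rm act}$ and $\alpha_{\rm pas}$ be the infima of the achievable ratios.

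### 3.2. Envelope Search

Let $\nu$ be the law of $Y-Y'$, where $Y,Y'$ are independent samples from $\mu$. Let $M(T,s)$ be the largest number of points of $T$ whose pairwise distances exceed $s$. "Symmetric" always means symmetric about the origin. Put

$$\bar\delta=\max\{\delta,4^{-d}\},\qquad u=\log(1/\bar\delta).$$

**Definition 3.2** (Envelope). A symmetric compact convex set $P$ is an *envelope of radius $R$* if $M(P,R)\le n$ and $\nu(P+RB)\ge1-\bar\delta$.

Our policies first find an envelope, without needing to know its radius. They finish with the same step.

**Covering step.** Draw a fresh $Y'$ from $\mu$. Choose $\lfloor n/2\rfloor$ points of minimum fill distance for the known set $Y'+33P$.

**Finding an envelope by sampling.** Let $\delta_1=\max\{\bar\delta,n^{-1/10}\}$. Fix a $(1/n)$-net $G$ of $n\kappa B$ with at most $(3\kappa n^2)^d$ points. The *catalogue* consists of the sets

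$$Q=10\operatorname{conv}(V\cup-V)+bB,$$

where $V\subseteq G$, $1\le|V|\le n^{1/10}$, and $b$ is a power of two in $[1/n,n\kappa]$. Draw $\lceil\sqrt n\rceil$ points from $\nu$, and discard each $Q$ that misses more than a fraction $\delta_1/2$ of them. Among the survivors, choose one minimizing $\inf\{R:M(Q,R)\le n\}$. Return $P=\max\{1,20u/\log n\}\,Q$.

**Finding an envelope by probing.** Set

$$k=\lfloor(\log n)/30\rfloor,\qquad \varepsilon=1/240,\qquad \eta=\bar\delta/(32n).$$

Let $B_k$ be the unit ball of $\mathbb R^k$. Draw a $k\times d$ matrix $\Gamma$ with independent $N(0,1/k)$ entries. For $w\in\mathbb R^k$ and $s>0$, define the *tube* $U_{w,s}=\{y:|\Gamma y-w|\le s\}$.

A *probe* accepts a tube of $\nu$-measure at least $\eta$ and rejects one of measure below $\eta/4$. In between it may do either. On acceptance it returns a sample from $\nu$ conditioned on the tube. Lemma 3 implements probes with pass/fail evaluations.

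Start with $V=\{0\}$. For each power of two $s\in[1/n,n\kappa]$, set $Q=(s/2)B_k$ and perform at most $1+\lceil2\cdot4^kk\log(6\kappa n^2)\rceil$ rounds:

1. Choose at most $(1+6/\varepsilon)^k$ points $w$ such that the sets $w+\varepsilon Q$ cover $3Q$. They exist by the usual volume bound.
2. Probe each tube $U_{w,s}$, and add the returned samples to $V$.
3. If some accepted $w$ lies outside $2Q$, replace $Q$ by $\operatorname{conv}(Q\cup\{\pm w\})$. Otherwise move to the next $s$.

Return $P=2\operatorname{conv}(V\cup-V)$.

The passive policy uses sampling. The active policy uses sampling if $\bar\delta\ge n^{-1/10}$, generating the samples by a random walk. Otherwise it uses probing.

### 3.3. Theoretical Analysis

All proofs are in the supplement. Write

$$\Lambda=\frac{\min\{d,\log(1/\delta)\}}{\log n},$$

with $\log(1/0)=\infty$.

**Theorem 1.** Under (1),

$$c\,(1+\sqrt\Lambda)\le\alpha_{\rm act}\le C\,(1+\sqrt\Lambda).$$

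The lower bound holds even if $\mathcal S$ is a superlevel set of one concave objective and every evaluation reveals its exact value.

Uniform satisfactory samples do not achieve this rate, even when they are free.

**Theorem 2.** Under (1),

$$c\,(1+\Lambda)\le\alpha_{\rm pas}\le C\,(1+\Lambda).$$

The upper bound holds, with the same constant, when $B$ is the unit ball of any norm.

Both upper bounds rest on the next result. An optimal partial covering is an unstructured union of balls, and the theorem replaces it by a convex set.

**Theorem 3.** Let $B$ be the unit ball of any norm on $\mathbb R^d$. Let $\mu$ be a probability measure with a log-concave density, and define $\nu$ as above. Let $n\ge1$ and $0<\delta\le1/2$. Suppose that the union of $n$ balls of radius $r$ has $\mu$-measure at least $1-\delta$. Then there is a symmetric convex body $H$ such that, with $r_0=Cr$,

$$M(H,r_0)\le n,\qquad \nu(H)\ge1-\delta,\qquad \nu(y+r_0B)\ge\frac{\delta}{4n}\quad\text{for all }y\in H.$$

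Although covering $H$ may take $n$ balls, a small power of $n$ points generate it by convexity, up to error $O(r_0)$. Sampling identifies such generators when $\delta$ is not too small. Reaching a smaller $\delta$ by dilation costs a factor $\Lambda$. Probing instead pays for the Gaussian fluctuations of a $k$-dimensional projection at probability $\bar\delta^{O(1)}$. These have order $1+\sqrt{u/k}$, which explains the square root.

## 4. Consequences for Practice

Up to constant factors, the optimal ratios are as follows.

| Target | Active | Passive |
|---|---|---|
| Recall $1-\delta$, with $n^{-a}\le\delta\le1/2$ and $a$ fixed | $1$ | $1$ |
| Recall $1-e^{-u}$, with $\log n\le u\le d$ | $\sqrt{u/\log n}$ | $u/\log n$ |
| Fill distance | $1+\sqrt{d/\log n}$ | $1+d/\log n$ |

The two criteria of constraint active search thus behave very differently. With a polynomial budget, no policy is constant-competitive for fill distance as $d$ grows. This includes expected coverage improvement with any surrogate model. A recall of 99%, by contrast, can be reached within a constant factor of the optimal radius in every dimension.

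These are statements about the number of evaluations. Our constants are large, the catalogue search takes exponential time, and we report no experiments. The approximation is in the radius, so it does not give a constant fraction of the optimal recall at an unchanged radius.

## 5. Conclusion and Future Work

For convex regions and exact evaluations, the single parameter $\Lambda$ governs the price of not knowing the region. Active search improves on sampling by more than a constant factor exactly when $\Lambda$ is unbounded. Three questions remain.

**Noise.** Concave objectives with a margin should allow probes to be simulated from noisy evaluations. We have not proved this.

**Computation.** Can both rates be attained in polynomial time?

**Other distances.** Theorem 2 bounds the passive price in every norm, but our probing analysis is Euclidean. How does the active price depend on the norm?

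# Supplementary Material

## A. Preliminaries

Write $p=\log n$. By (1), we may assume that $n$ exceeds any absolute constant. We may also assume that any fixed polynomial in $d$, $\log\kappa$ and $\log n$ is at most $n^{1/100}$. We use four known facts.

**(F1)** Linear images and convolutions of log-concave measures are log-concave. If $\lambda$ is log-concave and $A$ is convex, then $y\mapsto\lambda(y+A)$ is log-concave (Prékopa, 1973).

**(F2)** If $\lambda$ is a log-concave probability measure, $A$ is symmetric and convex, and $t\ge1$, then

$$1-\lambda(tA)\le(1-\lambda(A))^{(t+1)/2}.$$

See Lovász & Simonovits (1993) and Fradelizi (2009, eq. (2)).

**(F3)** Let a convex body in $\mathbb R^D$ be given by a membership oracle, an inner ball, and an outer ball, with ratio of radii $\chi$. Each of the following tasks takes $\operatorname{poly}(D,\log\chi,\log(1/\gamma))$ queries:

- sampling within total variation $\gamma$ of uniform;
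- estimating the volume within a factor $1.1$, with probability $1-\gamma$;
- minimizing a known $1$-Lipschitz convex function over the body to within $\gamma$ times the outer radius, with probability $1-\gamma$.

See Dyer et al. (1991), Kannan et al. (1997), Lovász & Vempala (2006) and Lee et al. (2018).

**(F4)** For fixed $z\ne0$, $a>0$ and $0<\beta\le1$, the standard chi-square bounds give

$$\Pr\big(|\Gamma z|>(1+\sqrt{2a/k})|z|\big)\le e^{-a},\qquad \Pr(|\Gamma z|\le\beta|z|)\le(\sqrt e\,\beta)^k.$$

If $\theta$ is uniform on the unit sphere of $\mathbb R^k$, then $\Pr(\langle z,\theta\rangle>a|z|)\le e^{-ka^2/2}$ (Ball, 1997).

We also use two elementary observations. First, a set $T$ is covered by $M(T,s)$ balls of radius $s$ centred in $T$, and a set covered by $n$ balls of radius $r$ has $M(T,2r)\le n$. Second, comparing support functions shows that, for compact convex $T$ and finite $V$,

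$$T\subseteq V+\tfrac12T+RB\quad\Longrightarrow\quad T\subseteq2\operatorname{conv}V+2RB. \tag{2}$$

In Sections B and C, $B$ is the unit ball of an arbitrary norm $|\cdot|$.

## B. Proof of Theorem 3

**Lemma 1.** Let $T$ be nonempty, compact and convex, and let $r>0$.

(a) $M(T,18r)\le\max\{1,M(T,r)/3\}$.

(b) $M(T-T,192r)\le M(T,r)$.

(c) If $T$ is symmetric, there is $V\subseteq T$ with $|V|\le M(T,r)^{1/10}$ and $T\subseteq V+\frac12T+5^{10}rB$.

*Proof.* Write $M(s)=M(T,s)$. For $0<s\le t$, let $L(t,s)=\max_{x\in T}M(T\cap(x+tB),s)$. For $0<\lambda\le1$ we have

$$M(s)\le M(t)L(t,s),\qquad L(t,s)\le L(\lambda t,\lambda s),\qquad M(3t)L(t,s)\le M(s/2). \tag{3}$$

The first inequality follows by covering $T$ with balls of radius $t$. The second follows by contracting towards $x$. For the third, take a $3t$-separated set in $T$ and an $s$-separated set in $T\cap(x+tB)$, and form all midpoints of a point of the first with a point of the second. They lie in $T$, and their distances exceed $\min\{s,3t-2t\}/2=s/2$.

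(a) If $M(18r)\ge2$, then $T$ contains a segment of length $6r$, so $L(6r,2r)\ge3$. Apply the third inequality of (3).

(b) By (3),

$$M(s)\le M(4s)L(s/3,s/12)\le M(4s)M(s/24)/M(s).$$

Partition $T+T=2T$ into at most $M(s)$ cells of diameter at most $4s$. Let $Z\subseteq T-T$ be $8s$-separated and let $W\subseteq T$ be $4s$-separated. For each $z\in Z$, fix $x_z,y_z\in T$ with $z=x_z-y_z$. Map $(z,w)\in Z\times W$ to the pair of cells containing $x_z+w$ and $y_z+w$.

If $(z,w)$ and $(z',w')$ have the same image, then $|z-z'|\le8s$, so $z=z'$. It follows that $|w-w'|\le4s$, so $w=w'$. Hence

$$M(T-T,8s)\,M(4s)\le M(s)^2\le M(4s)M(s/24).$$

Take $s=24r$.

(c) By telescoping, some $\sigma\in\{r,5r,\dots,5^9r\}$ satisfies $M(\sigma)/M(5\sigma)\le M(r)^{1/10}$. Let $V\subseteq T$ be maximal subject to $v-v'\notin\frac12T+\frac54\sigma B$ for distinct $v,v'\in V$. Maximality gives the required inclusion.

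Let $W\subseteq T$ be $5\sigma$-separated with $|W|=M(5\sigma)$. Consider the points $(4v+w)/5\in T$, for $v\in V$ and $w\in W$. Two with the same $v$ are more than $\sigma$ apart by the choice of $W$. Two with different $v$ are more than $\sigma$ apart because $(w'-w)/4\in\frac12T$. Thus $|V|\,M(5\sigma)\le M(\sigma)$. ∎

*Proof of Theorem 3.* We apply one construction twice. Let $\lambda$ be a probability measure with a log-concave density. Suppose that the union $A$ of $n$ balls of radius $s$ has $\lambda(A)\ge1-\gamma$, where $0<\gamma\le1/2$. Define

$$F=\{y:\lambda(y+2sB)\ge\gamma/(2n)\}.$$

This set is compact, and it is convex by (F1). It contains each of the $n$ balls that has measure at least $\gamma/(2n)$. Therefore

$$\lambda(F)\ge1-3\gamma/2. \tag{4}$$

Consider a $6s$-separated subset of $F$. At most $n$ of its points lie within $3s$ of a centre of the $n$ balls. Around the other points, the balls of radius $2s$ are disjoint from each other and from $A$. Each has measure at least $\gamma/(2n)$, so there are at most $2n$ of them. Thus $M(F,6s)\le3n$, and Lemma 1(a) gives

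$$M(F,108s)\le n. \tag{5}$$

First take $(\lambda,s,\gamma)=(\mu,r,\delta)$. By (4),

$$1-\nu(F-F)\le1-\mu(F)^2\le\min\{3\delta,15/16\}\le\delta^{1/25}.$$

For the last inequality, use the first term when $\delta\le1/4$ and the second otherwise. Let $T=100(F-F)$. By (F2), $1-\nu(T)\le\delta^2\le\delta/2$. By (5) and Lemma 1(b), $M(T,s_1)\le n$ for $s_1=100\cdot192\cdot108\,r$.

So $n$ balls of radius $s_1$ have $\nu$-measure at least $1-\delta/2$. Apply the construction again with $(\lambda,s,\gamma)=(\nu,s_1,\delta/2)$, and call the resulting set $H$. It is symmetric because $\nu$ is. With $r_0=108s_1$, the three assertions follow from (5), (4) and the definition of $H$. ∎

## C. The Passive Upper Bound

**Lemma 2.** If $P$ is an envelope of radius $R$, the covering step gives $\mathrm{FILL}_\delta\le627R$ with probability at least $31/32$.

*Proof.* Let $E=11(P+RB)$. By (F2), $1-\nu(E)\le\bar\delta^6\le\bar\delta/32$. Since $\mathbb E\,\mu(Y'+E)=\nu(E)$, Markov's inequality gives $\mu(Y'+E)\ge1-\bar\delta$ with probability at least $31/32$.

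On this event we claim that $\mu(Y'+3E)\ge1-\delta$. This is clear if $\delta=\bar\delta$. Otherwise $\bar\delta=4^{-d}$. Put $A=\mathcal S\cap(Y'+E)$ and take any $y\in\mathcal S$. The set $(y+A)/2\subseteq\mathcal S$ has measure at least $2^{-d}(1-4^{-d})>4^{-d}$, so it meets $A$. Hence $y\in2A-A\subseteq Y'+3E$, which proves the claim.

By Lemma 1(a), $\lfloor n/2\rfloor$ balls of radius $18R$ cover $P$. The chosen points therefore cover $Y'+3E=Y'+33P+33RB$ at radius $33\cdot19R=627R$. ∎

For $\delta\le\delta'\le1/2$, a volume comparison gives $1/(2n)\le\rho_{n,\delta'}\le\kappa$, and clearly $\rho_{n,\delta'}\le\rho_{n,\delta}$. Applying Theorem 3 at a level $\delta'>0$ with $r=2\rho_{n,\delta'}$ yields $H$ and $r_0$ satisfying

$$1/n\le r_0\le C\rho_{n,\delta}\le C\kappa,\qquad H\subseteq(2\kappa+r_0)B\subseteq n\kappa B. \tag{6}$$

The inclusion holds because $\nu$ is supported in $2\kappa B$ and gives positive measure to $y+r_0B$ for each $y\in H$.

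*Proof of the upper bound in Theorem 2.* Take $H$ and $r_0$ at level $\delta_1$. By Lemma 1(c) and (2), there is $V_0\subseteq H$ with $|V_0|\le n^{1/10}$ and $H\subseteq2\operatorname{conv}V_0+Cr_0B$. Round the points of $V_0$ to $G$, moving each by at most $1/n\le r_0$. With a suitable $b$ of order $r_0$, we obtain a member $Q^*$ of the catalogue such that

$$5H\subseteq Q^*\subseteq10H+Cr_0B.$$

Consequently $M(Q^*,Cr_0)\le n$, and (F2) gives $1-\nu(Q^*)\le\delta_1^3\le\delta_1/4$.

Let $m=\lceil\sqrt n\rceil$, so that $m\delta_1\ge n^{2/5}$. By Chernoff's bounds, $Q^*$ is discarded with probability at most $e^{-m\delta_1/12}$. Any fixed $Q$ with $1-\nu(Q)>\delta_1$ survives with probability at most $e^{-m\delta_1/8}$. The logarithm of the size of the catalogue is at most $Cn^{1/10}d\log(\kappa n)\le n^{1/5}$. So, with probability at least $0.99$, the selected $Q$ satisfies

$$\nu(Q)\ge1-\delta_1,\qquad M(Q,Cr_0)\le n.$$

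Let $t=\max\{1,20u/p\}$. If $\delta_1=\bar\delta$, then $\nu(tQ)\ge1-\bar\delta$ already. Otherwise $\delta_1=n^{-1/10}$, and (F2) gives $1-\nu(tQ)\le\delta_1^{t/2}\le\bar\delta$. Thus $P=tQ$ is an envelope of radius $Ctr_0$.

Since $u/p\le2\Lambda$, Lemma 2 and (6) give the result. The policy uses $2m+1\le n$ samples from $\mu$. ∎

## D. The Active Upper Bound

From now on the norm is Euclidean.

Suppose first that $\bar\delta\ge n^{-1/10}$. By (F3), fewer than $n/2$ evaluations generate the $2m+1$ samples used in Section C, up to total variation $1/n$. Here $t\le2$, so the ratio is bounded by a constant. For the rest of this section, assume $\bar\delta<n^{-1/10}$.

**Lemma 3.** A probe can be simulated with $\operatorname{poly}(d,\log\kappa,\log n)$ evaluations, up to an event of probability $n^{-2}$.

*Proof.* Let $J=\mathcal S\times\mathcal S$. It contains the unit ball of $\mathbb R^{2d}$ and lies in the ball of radius $2\kappa$. For a tube $U$, let $\tilde U=\{(y,y'):y-y'\in U\}$, which is a known convex set. Then $\nu(U)=\operatorname{Vol}(J\cap\tilde U)/\operatorname{Vol}(J)$.

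The inradius of a convex body is at least its volume divided by its surface area. Hence, if $\nu(U)\ge\eta$, then $J\cap\tilde U$ contains a ball of radius $b=\eta/(2d(2\kappa)^{2d-1})$. Note that $\log(1/b)$ is polynomially bounded, because $\bar\delta\ge4^{-d}$.

Use (F3) to minimize over $J$ the signed distance $g$ to $\tilde U$, to accuracy $b/2$. Reject unless this yields $z\in J$ with $g(z)\le-b/2$. If it does, put $b'=b/(8\kappa)$. The ball of radius $b'$ about $(1-b')z$ lies in $J$ by convexity. It lies in $\tilde U$ because $g((1-b')z)\le-b/4$.

Now (F3) applies to $J\cap\tilde U$. Estimate both volumes, and accept if their ratio is at least $\eta/2$. On acceptance, sample $(y,y')$ from $J\cap\tilde U$ and return $y-y'$. ∎

The number of probes is at most

$$Ck\log^2(\kappa n)\,(4\cdot1441)^k\le\sqrt n,$$

since $5764^{1/30}<e^{0.29}$. The probes and the sample $Y'$ thus take at most $n/2$ evaluations. At a cost of $1/n$ in probability, we treat all of them as exact.

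Take $H$ and $r_0$ from Theorem 3 at level $\bar\delta$, as in (6). Let $N_0$ be a maximal $r_0$-separated subset of $H$ containing $0$, so that $|N_0|\le n$. Put $N=60N_0$. For $y\in60H$, let $\pi(y)$ be a nearest point of $N$; then $|y-\pi(y)|\le60r_0$. By (F2), $1-\nu(60H)\le\bar\delta^{30}$.

Let $s$ be the least power of two satisfying

$$s\ge60r_0\big(1+\sqrt{60u/k}\big).$$

Since $k\ge p/60$ and $u\le2d$, we have $s\in[1/n,n\kappa]$ and

$$s\le C(1+\sqrt\Lambda)\rho_{n,\delta}. \tag{7}$$

We show that probing returns an envelope of radius $Cs$.

**Step 1: properties of the projection.** Call $y$ *regular* if $y\in60H$ and $|\Gamma(y-\pi(y))|\le s$. With probability at least $0.99$, the following all hold.

(i) The points that are not regular have $\nu$-measure at most $201\bar\delta^{30}$.

(ii) For each $x\in N_0$, we have $\nu\{y:|\Gamma(y-x)|\le s/2\}\ge4\eta$.

(iii) For each $z\in N_0-N-2\varepsilon N$, we have $|\Gamma z|\ge\beta|z|$, where $\beta=e^{-241}$.

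(iv) $\|\Gamma\|_{\rm op}\le n$.

For (i), apply (F4) with $a=30u$ to each $y-\pi(y)$. Fubini's theorem and Markov's inequality bound the failure probability by $1/200$.

For (ii), recall that $\nu(x+r_0B)\ge\bar\delta/(4n)=8\eta$. By (F4), the expected fraction of this mass with $|\Gamma(y-x)|>s/2$ is at most $\bar\delta^{30}$. So (ii) fails with probability at most $2n\bar\delta^{30}\le2n^{-2}$.

For (iii), there are at most $n^3$ vectors, and each fails with probability at most $e^{-240k}\le n^{-4}$. For (iv), use $\mathbb E\|\Gamma\|_F^2=d$.

Fix such a $\Gamma$. An accepted tube has measure at least $\eta/4$. Given the past, its sample therefore fails to be regular with probability at most $804\bar\delta^{30}/\eta\le Cn^{-1.9}$. With probability at least $0.99$, every returned sample is regular, and we assume this from now on. In particular $P\subseteq120H$, so

$$M(P,120r_0)\le n. \tag{8}$$

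**Step 2: the search in $\mathbb R^k$.** Consider the rounds performed with our value of $s$. The function $\phi(w)=\nu(U_{w,s})$ is even, and it is log-concave by (F1). So the sets

$$K_0=\{\phi\ge4\eta\}\subseteq K=\{\phi\ge\eta/4\}$$

are symmetric and convex. By (ii), $K_0$ contains both $\Gamma N_0$ and $(s/2)B_k$. Accepted points lie in $K$, so $Q\subseteq K$ in every round. By (iv), $K\subseteq3\kappa nB_k$.

When $Q$ is enlarged using $w\notin2Q$, the new body contains $\frac34w+\frac14Q$, which is disjoint from $Q$. The volume therefore grows by a factor of at least $1+4^{-k}$. Its total growth is at most $(6\kappa n^2)^k$. Hence a round without enlargement occurs before the limit on rounds is exceeded. Let $Q$ now denote the body in that round.

Take $a\in(1-\varepsilon)K_0\cap3Q$, and a probed point $w$ with $a\in w+\varepsilon Q$. Then $w\in(1-\varepsilon)K_0+\varepsilon K$, so

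$$\phi(w)\ge(4\eta)^{1-\varepsilon}(\eta/4)^\varepsilon\ge\eta.$$

Thus $w$ is accepted. As there is no enlargement, $w\in2Q$, and so $a\in(2+\varepsilon)Q$.

The convex set $(1-\varepsilon)K_0$ therefore misses the boundary of $3Q$. It contains $0$, so it lies inside $3Q$. Each of its points then belongs to $w+\varepsilon Q$ for an accepted $w$. Consequently

$$K_0\subseteq\bigcup_{w\text{ accepted}}(w+2\varepsilon K). \tag{9}$$

**Step 3: lifting back to $\mathbb R^d$.** Let $x\in N_0$. By (9), $\Gamma x=w+2\varepsilon q$ for some accepted $w$ and some $q\in K$. Let $v\in V$ be the sample returned for $w$. Since $v$ is regular,

$$|w-\Gamma\pi(v)|\le2s.$$

The tube $U_{q,s}$ has measure at least $\eta/4>201\bar\delta^{30}$. By (i) it contains a regular point $y$. Putting $x'=\pi(y)$, we get

$$|q-\Gamma x'|\le2s.$$

The vector $z=x-\pi(v)-2\varepsilon x'$ thus satisfies $|\Gamma z|\le3s$. By (iii), $|z|\le3s/\beta$. Also $2\varepsilon x'\in120\varepsilon H=\frac12H$.

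Every point of $H$ is within $r_0$ of $N_0$, and $|v-\pi(v)|\le60r_0$. We conclude that

$$H\subseteq V+\tfrac12H+R'B,\qquad R'=3s/\beta+61r_0.$$

By (2), $H\subseteq P+2R'B$. Since $\nu(H)\ge1-\bar\delta$, this inclusion and (8) show that $P$ is an envelope of radius $2R'\le Cs$.

Lemma 2 and (7) give the upper bound in Theorem 1. The total failure probability is below $1/10$. ∎

## E. The Lower Bounds

Every competitive ratio is at least one, so we may assume that $\Lambda$ exceeds a large constant. In both constructions, write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$, with a new choice of $k$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^k\times\{0\}$. We use the implication

$$\langle x,\theta\rangle\le|x|/2\quad\Longrightarrow\quad|x-t\theta|\ge\tfrac{\sqrt3}2t\quad\text{for all }t\ge0. \tag{10}$$

Each hard region will lie within distance $\sqrt2$ of a segment of length at most $d$. Placing points at unit spacing along that segment shows that $\rho_{n,\delta}\le2$.

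*Proof of the lower bound in Theorem 1.* Let $k=\lfloor\min\{d,\log(1/\delta)\}\rfloor$ and $\ell=\sqrt{k/(4p)}\ge2$. Define

$$A_\theta=\operatorname{conv}(B_k\cup\{\ell\theta\}),\qquad \mathcal S_\theta=A_\theta\times B_{d-k}.$$

Then $B\subseteq\mathcal S_\theta\subseteq dB$. Moreover $\mathcal S_\theta=\{f_\theta\ge-1\}$ for the concave objective

$$f_\theta(x)=-\max\{\|x'\|_{A_\theta},|x''|\},$$

where $\|\cdot\|_{A_\theta}$ is the gauge of $A_\theta$.

If $x'\neq0$ and $\langle x',\theta\rangle\le|x'|/\ell$, then the linear form $\langle\cdot,x'/|x'|\rangle$ is at most one on $A_\theta$. Hence $\|x'\|_{A_\theta}=|x'|$, and $f_\theta$ agrees at $x$ with $f_0(x)=-\max\{|x'|,|x''|\}$.

Fix the randomness of the policy and run it on $f_0$. By (F4), with probability at least $1-ne^{-k/(2\ell^2)}=1-1/n$ over $\theta$, all its evaluations satisfy $\langle x',\theta\rangle\le|x'|/\ell$. On this event its run on $f_\theta$ is identical, and (10) applies to every design point.

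The subset $\frac12(A_\theta+\ell\theta)\times B_{d-k}$ of $\mathcal S_\theta$ has measure $2^{-k}>\delta$. It lies within $\sqrt2$ of the segment $[\ell\theta/2,\ell\theta]$. Therefore

$$\mathrm{FILL}_\delta\ge\tfrac{\sqrt3}4\ell-\sqrt2\ge c\sqrt\Lambda.$$

Averaging over the randomness of the policy gives a fixed $\theta$ for which this holds with probability at least $1-1/n$. ∎

*Proof of the lower bound in Theorem 2.* Let

$$k=\lceil16p\rceil,\qquad a=3\sqrt{k/d}\le1,\qquad \ell=\sqrt{d/(16p)}\ge2.$$

Define $D=\{x\in B:|x'|\le a\}$ and $D_\theta=\operatorname{conv}(D\cup\{\ell\theta\})$. We first show that samples cannot distinguish $D_\theta$ from $B$.

For $x$ uniform in $B$,

$$\mathbb E|x'|^{2k}=\prod_{i=0}^{k-1}\frac{k+2i}{d+2+2i}\le(3k/d)^k.$$

Markov's inequality gives $\operatorname{Vol}(B\setminus D)\le3^{-k}\operatorname{Vol}(B)$.

The set $D_\theta\setminus B$ lies in the cone with apex $\ell\theta$ and base $\{x\in B:\langle x,\theta\rangle=1/\ell\}$. Using $\operatorname{Vol}(B_{d-1})/d\le\operatorname{Vol}(B)$, we bound the volume of this cone by

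$$\ell\,e^{-(d-1)/(2\ell^2)}\operatorname{Vol}(B)\le n^{-3}\operatorname{Vol}(B).$$

Hence the laws of $n$ uniform samples from $D_\theta$ and from $B$ are within total variation $2n^{-2}$.

Now apply the linear map $\Psi(x',x'')=(x'/a,x'')$, and set $\mathcal S_\theta=\Psi D_\theta$. We have $B\subseteq\Psi D\subseteq\sqrt2B$. The apex moves to $h\theta$, where

$$h=\ell/a\in\Big[\frac d{50p},\frac d{48p}\Big].$$

So $B\subseteq\mathcal S_\theta\subseteq dB$, and $\mathcal S_\theta$ lies within $\sqrt2$ of the segment $[0,h\theta]$.

Let $\lambda=\min\{d,\log(1/\delta)\}/(4d)$. The subset $(1-\lambda)\mathcal S_\theta+\lambda h\theta$ of $\mathcal S_\theta$ has measure $(1-\lambda)^d\ge e^{-2\lambda d}>\delta$. It lies within $\sqrt2$ of $[\lambda h\theta,h\theta]$, and $\lambda h\ge\Lambda/200$.

If the policy is given samples from $\Psi B$, its output is independent of $\theta$. By (F4), all its points then satisfy the hypothesis of (10), with probability at least $1-ne^{-k/8}\ge1-1/n$. With samples from $\mathcal S_\theta$, this probability falls by at most $2n^{-2}$. On that event,

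$$\mathrm{FILL}_\delta\ge\tfrac{\sqrt3}2\cdot\frac{\Lambda}{200}-\sqrt2\ge c\Lambda.$$

Averaging again gives a fixed $\theta$ for which this holds with probability at least $1-2/n$. ∎
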